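# The Nonlinear Generalized Transportation Problem with quasi-convex destination costs: the optimal exponent for the number of cost evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anholcer asked whether his Equalization Method for the convex Nonlinear Generalized Transportation Problem can be adapted to quasi-convex cost functions. We determine the best exponent for the number of cost evaluations that any method needs to meet his stopping criterion. Let $\kappa=LA/\varepsilon$, where $L$ is a Lipschitz constant of the marginal costs, $A$ is the total supply and $\varepsilon$ is the accuracy. For $m\times n$ problems with multipliers in $(0,1]$ and $\kappa\ge1$, $O((mn)^{3/2}\sqrt\kappa)$ evaluations suffice without any convexity, if other computation is not counted. On one fixed network, every deterministic method needs $\Omega(\sqrt\kappa/\log^2\kappa)$ evaluations. For every $\gamma>0$ there is a fixed network on which every randomized method needs $\Omega(\kappa^{1/2-\gamma})$ evaluations. In these examples the transportation costs are increasing and strictly convex. The destination costs are known decreasing quadratics, so each is quasi-convex, although the objective need not be.

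**Key words:** Nonlinear Generalized Transportation Problem, Equalization Method, quasi-convex costs, KKT point, oracle complexity.

## 1. Introduction

In the Nonlinear Generalized Transportation Problem (NGTP), each shipment is rescaled by a multiplier on its way, and every route and every destination has its own cost function of one variable. The stochastic special case was treated by Qi in [15]. Anholcer in [2] applied the Equalization Method to the problem with convex differentiable costs. The method stops when, at every supply point, all routes in use have marginal cost within $\varepsilon$ of the cheapest one. The conclusion of [2] proposes an extension to quasi-convex functions. We study how efficient such an extension can be.

For convex costs, the number of evaluations needs to grow only logarithmically in $1/\varepsilon$. Results of this kind were obtained by Hochbaum and Shanthikumar [11] for separable programs, by Végh [17] for generalized flows, and by Dong et al. [5] for decomposable functions.

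For smooth nonconvex functions on a square, Vavasis proved in [16] that a deterministic method needs $\Omega(\varepsilon^{-1/2})$ evaluations to find an approximate KKT point. Bubeck and Mikulincer [4] extended this to randomized methods, up to logarithmic factors. Hollender and Zampetakis [12] gave an $O(\varepsilon^{-(d-1)/2})$ algorithm in fixed dimension $d$, and sharper results in higher dimensions were recently obtained by Ou [14]. Fearnley et al. [8] settled the computational complexity of the planar problem. These lower bounds use unrestricted functions of several variables. They do not apply to the NGTP, where each unknown function has one variable and can be examined separately.

We prove three results for costs with Lipschitz derivatives and multipliers in $(0,1]$.

- On every fixed network, $O(\varepsilon^{-1/2})$ evaluations suffice (Theorem 3.2). Thus the exponent does not grow with the dimension.
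- On the $36\times666$ network, deterministic methods cannot improve on this by more than a factor $O(\log^2(1/\varepsilon))$ (Theorem 5.2).
- No exponent below $1/2$ is valid for all networks, even for randomized methods (Theorem 6.2).

Both lower bounds hold when the only nonconvex costs are known concave quadratics at some destinations. We know of no earlier matching bounds for separable nonconvex problems of this kind.

Several ideas are borrowed. The invariant of our algorithm is a form of the one in [4, 12], and is related to Ekeland's principle [6]. Hidden descending paths were used by Aldous [1], Llewellyn et al. [13] and Vavasis [16], and a staircase layout like ours appears in [8]. The encoding of a gate by a Fenchel penalty follows Gu et al. [9]. The link between such equilibria and the chain rule is known from Xie and Seung [18]. The safe points of Section 5 resemble the good vertices of Erdős et al. [7]. Section 6 combines additive secret sharing with a variant of the unpredictable paths of Benjamini et al. [3] and Häggström and Mossel [10].

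Section 2 fixes the model and Section 3 gives the upper bound. Section 4 shows how to hide a path in a transportation problem. Sections 5 and 6 construct the examples, and Section 7 lists the remaining questions.

## 2. Formulating the problem

There are $m$ supply points with supplies $a_i>0$, $n$ destinations, and multipliers $r_{ij}\in(0,1]$. Let $A=\sum_i a_i$. With a slack column $n+1$, the problem is

$$\begin{aligned}
&\min\Big\{f(x)=\textstyle\sum_{i=1}^m\sum_{j=1}^n c_{ij}(x_{ij})+\sum_{j=1}^n f_j(x_j)\Big\},\qquad x_j=\sum_{i=1}^m r_{ij}x_{ij},\\
&\text{s.t. } x\in X=\Big\{x\ge0:\ \textstyle\sum_{j=1}^{n+1}x_{ij}=a_i,\ i=1,\dots,m\Big\}.
\end{aligned}$$

Every cost function is defined on $[0,A]$ and has an $L$-Lipschitz derivative. Put $k_{ij}=c_{ij}'(x_{ij})+r_{ij}f_j'(x_j)$ and $k_{i,n+1}=0$. We call $x\in X$ *$\varepsilon$-equalized* if

$$w(x)=\max_i\Big(\max_{j:\,x_{ij}>0}k_{ij}-\min_j k_{ij}\Big)<\varepsilon .$$

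This is the stopping criterion of [2], and $w(x)=0$ is the KKT condition.

A method knows the supplies, the multipliers, $L$ and $\varepsilon$. One *evaluation* returns the value and the derivative of one cost function at one point. All other computation is free, but a line search is charged for the evaluations it makes. The ratio $\kappa=LA/\varepsilon$ does not depend on the units of flow and cost.

A *Q-instance* is an instance in which every $c_{ij}$ is increasing and strictly convex, and every $f_j$ is a polynomial of degree at most two that decreases on $[0,A]$. All its cost functions are monotone, hence quasi-convex.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Each $k_{ij}$ is $2L$-Lipschitz in this norm.

## 3. The algorithm

For $t=0,1,\dots$ let

$$R_t=2A\,4^{-t},\qquad \eta_t=\frac{\varepsilon}{8}(1-2^{-t}),\qquad h_t=\Big(\frac{\varepsilon\,2^{-t}R_t}{32\,mnL}\Big)^{1/2}.$$

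**Algorithm 1.**

*Step 1: Initialization.* Take any $x^0\in X$ and set $t=0$.

*Step 2: Interpolation.* If $R_t\le\varepsilon/(32L)$, go to Step 4. Otherwise, for each cost function, consider the points of $[0,A]$ within $R_t$ of its argument at $x^t$. Interpolate the function piecewise linearly on this interval, with mesh at most $h_t$. Call the resulting objective $\tilde f$.

*Step 3: Update.* Let $x^{t+1}$ minimize $\tilde f(y)+\eta_t\|y-x^t\|$ over $y\in X$ with $\|y-x^t\|\le R_t$. Increase $t$ and return to Step 2.

*Step 4: Rounding.* Compute all $k_{ij}$ at $x^t$. In each row, empty every cell whose $k_{ij}$ exceeds the row minimum by more than $\varepsilon/2$, moving its flow to a cell that attains the minimum. Return the result.

**Lemma 3.1.** *If $y\in X$ and $f(y)+\eta_t\|y-x^t\|\le f(x^t)$, then $\|y-x^t\|\le R_t$.*

*Proof.* For $t=0$ this holds because $X$ has diameter at most $2A$. Assume it for $t$, and put $\psi_t(y)=f(y)+\eta_t\|y-x^t\|$. Every minimizer of $\psi_t$ on $X$ then lies in the ball used in Step 3.

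There are at most $2mn$ functions, each interpolated with error at most $Lh_t^2/8$. Hence

$$\psi_t(x^{t+1})-\min_X\psi_t\le mnLh_t^2/2=(\eta_{t+1}-\eta_t)R_{t+1}.$$

If $f(y)+\eta_{t+1}\|y-x^{t+1}\|\le f(x^{t+1})$, the triangle inequality gives

$$\psi_t(y)\le\psi_t(x^{t+1})-(\eta_{t+1}-\eta_t)\|y-x^{t+1}\|.$$

Together these imply $\|y-x^{t+1}\|\le R_{t+1}$. □

**Theorem 3.2.** *For $\kappa\ge1$ and arbitrary costs with $L$-Lipschitz derivatives, Algorithm 1 finds an $\varepsilon$-equalized solution with $O((mn)^{3/2}\sqrt\kappa)$ evaluations.*

*Proof.* There are $O(1+\log\kappa)$ rounds. Round $t$ evaluates each function at most $2R_t/h_t+2=16\sqrt{mn\kappa}\,2^{-t/2}+2$ times. Summation gives the bound.

Let $t$ be the final index and let $y$ minimize $\psi_t$ on $X$. By Lemma 3.1, $\|y-x^t\|\le R_t\le\varepsilon/(32L)$. Comparing $y$ with small shifts of flow inside one row gives $w(y)\le2\eta_t\le\varepsilon/4$. So at $x^t$, each cell that is positive in $y$ exceeds its row minimum by at most $\varepsilon/4+4LR_t<\varepsilon/2$.

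The cells emptied in Step 4 are therefore zero in $y$, and they carry total flow at most $R_t$ in $x^t$. The output $x$ is within $2R_t$ of $x^t$, and $w(x)\le\varepsilon/2+8LR_t<\varepsilon$. □

## 4. Hiding a path in a transportation problem

Fix $d\ge2$ and let $B$ be a large parameter. For $\xi\in\mathbb R^d$ write $\sigma(\xi)=\sum_j\xi_j$. Let $\mathbf 1$ be the all-ones vector and $e_j$ the unit vectors. Distances between points of $\mathbb R^d$ are taken in the maximum norm.

A *path* $\Pi$ is a polygonal line in $[0,B-30d]^d$ that starts at $0$, is nondecreasing in every coordinate, and increases $\sigma$ by at least $11$ on each segment. For a segment $S=[u,u']$ put

$$\Delta^S=\frac{u'-u}{\sigma(u')-\sigma(u)},\qquad y^S=\xi-u-(\sigma(\xi)-\sigma(u))\Delta^S,\qquad t^S=\operatorname{dist}\big(\sigma(\xi),[\sigma(u),\sigma(u')]\big),$$

$$P_S(\xi)=20-\max_j y^S_j-2t^S .$$

The function $P_S$ is the minimum of the $3d$ affine *pieces*

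$$20-y^S_j-2\vartheta,\qquad j=1,\dots,d,\quad \vartheta\in\{0,\ \sigma(u)-\sigma(\xi),\ \sigma(\xi)-\sigma(u')\}.$$

A piece with index $j$ has gradient $\chi\mathbf 1-e_j$ with $|\chi|\le3$. Since $\sigma(y^S)=0$, we have $P_S\le20$. Also, $P_S(\xi)>-1$ implies that $t^S<11$ and that $\xi$ is within $30d$ of $S$. A piece of $S$ is *active* at $\xi$ if $P_S(\xi)>-1$ and the value of the piece is less than $2$.

**Lemma 4.1.** *Suppose that $\xi_j\ge-1/d$ for all $j$, that $P_S(\xi)<2$ for all $S$, and that $\xi$ is farther than $30d$ from the end of $\Pi$. Then the indices of the active pieces form a proper subset $J$ of $\{1,\dots,d\}$, and $\xi_j>0$ for $j\in J$.*

*Proof.* We may assume that some piece is active. Then $\sigma(\xi)$ is at most the value of $\sigma$ at the end of $\Pi$, since otherwise $\xi$ would be within $30d$ of that end. Fix a segment $S^*$ with $t^{S^*}=0$, or take the first segment if $\sigma(\xi)<0$.

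Let a piece of $S$ with index $j$ be active, and put $t=t^S$. If $S=S^*$, then $t\le1$. Otherwise $S$ is adjacent to $S^*$, $t^{S^*}=0$, and $y^S$ is within $t$ of $y^{S^*}$. In this case

$$18<\max_l y_l^{S^*}\le\max_l y_l^S+t<21-t .$$

In both cases $t<3$, so $y^S_j>18-2t>12$ and $y_j^{S^*}>9$. As $\sigma(y^{S^*})=0$, this cannot hold for every $j$. All coordinates of $\xi-y^{S^*}$ are at least $-1$, so $\xi_j>0$. □

We describe paths using functions of one variable. A *circuit* is a list of *gates* $o_h=g_h(s_h)$. Here $s_h$ is an affine function of $\xi$ and of the earlier outputs, and $g_h$ is piecewise linear, 1-Lipschitz and bounded by $O(B)$. The circuit also has *leaves* $F_{cl}$, which are affine functions of $\xi$ and of the outputs. They are grouped into *classes* $c$, and we put $F_c=\min_lF_{cl}$.

The numbers of gates and leaves and all linear coefficients are $O(1)$, and the constant terms are $O(B)$. Constants below may depend on these bounds, on $d$ and on the multipliers, but on nothing else.

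The circuit *traces* $\Pi$ if the following hold at every $\xi$.

- **(a)** If $P_S(\xi)>-1$, then $P_S(\xi)=F_c(\xi)$ for some class $c$.
- **(b)** If $F_c(\xi)>-1$, then $F_c(\xi)=P_S(\xi)$ for some segment $S$. Moreover, each leaf of $c$ with value below $2$ coincides near $\xi$ with a piece of $S$, and each gate on which that leaf depends is affine within distance $1$ of its input.

We *complete* the circuit by adding gates that compute $P=\max_cF_c$, using $\min(u,v)=u-(u-v)_+$ and $\max(u,v)=v+(u-v)_+$. The function $(\cdot)_+$ is truncated at a level $O(B)$ that exceeds by at least $1$ all its inputs for $\xi\in[-1,B+1]^d$. A last gate, numbered $N$, computes $\min(1,P_+)$.

**Lemma 4.2.** *To each circuit one can assign a function $E$ on $\mathbb R^{d+2N}$, whose first $d$ variables are $\xi$, with the following properties for some positive constants $c_0,c_1,C$.*

1. *$E(z)=\frac12z^TQz+\sum_i\Gamma_i(z_i)$ with $Q$ symmetric. The entries of $Q$ and the Lipschitz constants of the $\Gamma_i'$ are $O(1)$, and $\Gamma_i'(0)=O(B)$.*
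2. *$\langle\nabla E(z),z\rangle\ge c_1\|z\|^2-CB\|z\|$.*
3. *If the circuit traces $\Pi$ and $\|\nabla E(z)\|\le c_0/B$, then $\xi$ is within $30d$ of the end of $\Pi$.*

*Proof.* Let $\varphi_h(p)=2p+g_h(p)$, whose slopes lie in $[1,3]$. Let $\Phi_h$ be a primitive of $\varphi_h$ and $\Phi_h^*$ its convex conjugate, so that $(\Phi_h^*)'=\varphi_h^{-1}$. Give each gate two variables $p_h,q_h$. In this proof $o_h$ stands for $q_h-2p_h$, also inside the affine functions $s_l$. The values that the circuit itself computes from $\xi$ are called *exact*; $P$ and $F_c$ always denote exact values.

For a constant $M\ge1$ chosen below, put $V(t)=\frac M2\operatorname{dist}(t,[0,B])^2$ and

$$E=\sum_jV(\xi_j)+\frac{\sigma(\xi)}{B}(1-2o_N)-o_N+M\sum_{h=1}^N\Big[\tfrac12(p_h-s_h)^2+\Phi_h(p_h)+\Phi_h^*(q_h)-p_hq_h\Big].$$

Property 1 is immediate. For Property 2, let $s_h^0$ be the linear part of $s_h$. Up to $O(B+\|z\|/B)$, the gradient of $E$ equals the gradient of

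$$\frac M2\Big(\sum_j\xi_j^2+\sum_h\big[(p_h-s_h^0)^2+\tfrac12o_h^2\big]\Big).$$

This form is uniformly positive definite, because $z$ is recovered from $(\xi,p-s^0,o)$ by a linear map with bounded coefficients. Property 2 follows for large $B$.

For Property 3, let $\|\nabla E(z)\|\le\rho=c_0/B\le1$. We first show that the gates are computed almost exactly. Define

$$\tilde p_h=\varphi_h^{-1}(q_h),\quad \lambda_h=M(s_h-p_h),\quad \mu_N=-1-\frac{2\sigma(\xi)}B,\quad \mu_h=\sum_{l>h}\lambda_l\frac{\partial s_l}{\partial o_h}\ \ (h<N).$$

Let $\theta_h\in[-1,1]$ be the difference quotient of $g_h$ between $p_h$ and $\tilde p_h$, or the right derivative if these points coincide. Then

$$\frac{\partial E}{\partial q_h}=M(\tilde p_h-p_h)+\mu_h,\qquad \frac{\partial E}{\partial p_h}=-\lambda_h+(2+\theta_h)M(p_h-\tilde p_h)-2\mu_h .$$

Consequently

$$|\lambda_h-\theta_h\mu_h|\le4\rho,\qquad M|p_h-\tilde p_h|\le|\mu_h|+\rho,\qquad o_h=g_h(\tilde p_h)+2(\tilde p_h-p_h).\tag{1}$$

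Let $\delta=\max_j\operatorname{dist}(\xi_j,[0,B])$. Backward induction in (1) bounds all $\lambda_h$, all $\mu_h$ and $o_N$ by $O(1+\delta)$, with constants independent of $M$. The bounds on $\partial E/\partial\xi_j$ then give $M\delta=O(1+\delta)$. So $\delta=O(1/M)$ for large $M$.

Forward induction in (1) now shows that $p_h$ and $\tilde p_h$ are within $O(1/M)$ of the exact input of gate $h$, and that $o_h$ is within $O(1/M)$ of its exact output. Fix $M$ so that $\delta$ and all these errors are less than $\omega=1/(10dN)$. In particular, $\mu_N\le-1/2$.

Let $\nu$ be the vector obtained by applying the chain rule to $P$ with each $g_h'$ replaced by $\theta_h$. Put $\zeta=-\mu_N\theta_N\ge\theta_N/2\ge0$. Substituting (1) into $\nabla_\xi E$ gives

$$V'(\xi_j)+\frac{1-2o_N}{B}-\zeta\nu_j=O(\rho),\qquad j=1,\dots,d.\tag{2}$$

The shape of the last gate gives

$$\theta_N<1\ \Longrightarrow\ \big(P<\omega,\ 1-2o_N\ge\tfrac12\big)\ \text{ or }\ \big(P>1-\omega,\ 1-2o_N\le-\tfrac12\big).\tag{3}$$

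Suppose that $\xi$ is farther than $30d$ from the end of $\Pi$. We obtain a contradiction when $c_0$ is small.

*Case $\theta_N=0$.* Here $\zeta=0$. If $P>1-\omega$, then by (b) the point $\xi$ is within $30d$ of $\Pi$. Hence $V'(\xi_j)\le0$, and (2) contradicts (3). If $P<\omega$, then (2) and (3) force $V'(\xi_j)<0$ for every $j$. So $\xi\in[-1/d,0]^d$, where the first segment has $P_S\ge17$. This contradicts (a).

*Case $\theta_N>0$.* Here $-\omega<P<1+\omega$, so Lemma 4.1 applies by (a). At each binary minimum or maximum, the modified chain rule takes a convex combination of the two arguments. It gives positive weight only to an argument whose exact value is within $\omega$ of the result. Thus every leaf with positive weight has $F_c>-1$ and $F_{cl}<2$.

By (b), $\nu$ is a convex combination of gradients of active pieces. So $\nu=\chi\mathbf 1-\alpha$, where $|\chi|\le3$ and $\alpha$ is a probability vector supported on $J$. Choose $j$ with $\alpha_j\ge1/d$ and choose $l\notin J$. As $\xi$ is within $30d$ of $\Pi$ and $\xi_j>0$, we have $V'(\xi_j)=0$ and $V'(\xi_l)\le0$.

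Subtracting equations $j$ and $l$ of (2) yields $\zeta=O(\rho)$. Therefore $\theta_N<1$, and equation $j$ gives $|1-2o_N|=O(c_0)$. This contradicts (3). □

The next lemma realizes $E$ on a network.

**Lemma 4.3.** *Let $E$ on $\mathbb R^m$ have Properties 1 and 2, let $n=m(m+1)/2$, and fix any multipliers. There is an $m\times n$ Q-instance with $L=O(1)$ and supplies $a_i=mU$, where $U=\Theta(B)$, with the following property. If $x$ is $\varepsilon$-equalized, $\varepsilon\le1$, and $z_i=x_{ii}-U$, then $\|\nabla E(z)\|=O(\varepsilon)$.*

*Proof.* Add $M_0I$ to $Q$ and subtract $M_0t^2/2$ from each $\Gamma_i(t)$, where $M_0$ is a large constant. This leaves $E$ unchanged. Put $G=Q^{-1}$, and for each pair $\pi=\{i,l\}$ let

$$G_\pi=\begin{pmatrix}G_{ii}/(m-1)&G_{il}\\ G_{il}&G_{ll}/(m-1)\end{pmatrix},\qquad H_\pi=G_\pi^{-1}=(m-1)M_0\big(I+O(1/M_0)\big).$$

When the blocks are padded with zeros, $\sum_\pi G_\pi=G$.

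The destinations are $1,\dots,m$ and the pairs $\pi$. For large $M_0$, the matrix $H_\pi$ is positive definite and can be written as

$$H_\pi=\operatorname{diag}(\gamma_{i\pi},\gamma_{l\pi})+\beta_\pi(r_{i\pi},r_{l\pi})^T(r_{i\pi},r_{l\pi}),\qquad \gamma_{i\pi},\gamma_{l\pi}>0 .$$

Call the cells $(i,i)$ and $(i,\pi)$ with $i\in\pi$ *used*. Let $x^0$ be the plan with flow $U$ in each used cell. Start with the costs

$$\begin{aligned}
c_{ii}(t)&=\Gamma_i(t-U)+\tfrac{M_1}2(t-U)^2, & f_i(t)&=-\tfrac{M_1}2(t/r_{ii}-U)^2,\\
c_{i\pi}(t)&=\tfrac{\gamma_{i\pi}}2(t-U)^2, & f_\pi(t)&=\tfrac{\beta_\pi}2\big(t-(r_{i\pi}+r_{l\pi})U\big)^2,
\end{aligned}$$

and $c_{ij}(t)=t^2/2$ on the other routes. The constant $M_1$ is chosen so that each $c_{ii}$ is strictly convex. All derivatives are $O(U+B)$ on $[0,A]$.

We adjust the linear terms twice. First subtract $D_1t$ from the cost of each used cell. Take $D_1$ so large that, throughout $X$, the $k_{ij}$ of each used cell is lower by at least $1$ than that of every other kind of cell, slack included. Next add $D_2r_{ij}t$ to each $c_{ij}$ and subtract $D_2t$ from each $f_j$. This does not change $f$, and for large $D_2$ it gives a Q-instance. Neither adjustment affects $L$.

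Let $x$ be $\varepsilon$-equalized. Only used cells carry flow. Put $y_\pi=(x_{i\pi}-U,\,x_{l\pi}-U)$, so that the supply constraints read $\sum_\pi y_\pi=-z$. Write $y_\pi=-G_\pi(Qz)_\pi+y'_\pi$, where $(Qz)_\pi$ is the restriction of $Qz$ to $\pi$. Then $\sum_\pi y'_\pi=0$, and

$$\langle\nabla f(x),x-x^0\rangle=\sum_i\Gamma_i'(z_i)z_i+\sum_\pi y_\pi^TH_\pi y_\pi=\langle\nabla E(z),z\rangle+\sum_\pi y_\pi'^TH_\pi y'_\pi .$$

By Property 2, the right side is at least $c_2\|x-x^0\|^2-CB\|x-x^0\|$ for a constant $c_2>0$. The left side is at most $\varepsilon\|x-x^0\|$, as one sees by subtracting from each $k_{ij}$ its row minimum. Hence $\|x-x^0\|\le C'B$, where $C'$ does not depend on $U$.

Take $U=2C'B$. Then every used cell is positive, so the marginal costs of the used cells in one row differ by less than $\varepsilon$. With $u_i=\Gamma_i'(z_i)$, this says that $H_\pi y_\pi=u_\pi+O(\varepsilon)$. Multiplying by $G_\pi$ and summing gives $-z=Gu+O(\varepsilon)$. Therefore $\nabla E(z)=Qz+u=O(\varepsilon)$. □

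Hidden data will be stored in gates called *tables*. A table of period $\Lambda$ has finitely many centres, taken from an arithmetic progression with difference $\Lambda$. Each centre $\bar t$ has a height $H\in[0,\Lambda/16]$. It contributes the trapezoid

$$t\mapsto\big(H-(|t-\bar t|-\Lambda/16)_+\big)_+$$

minus the translate of this trapezoid by $\Lambda/4$. So the table equals $H$ within $\Lambda/16$ of $\bar t$, and it is positive only within $\Lambda/8$ of a centre of positive height.

Each contribution has integral zero and is supported inside the *cell* $[\bar t-\Lambda/2,\bar t+\Lambda/2]$. For a table $g$ we choose $\Phi(p)=p^2+\int_{-\infty}^pg$. Then $\Phi(p)$ and $\Phi'(p)$ depend only on the height in the cell containing $p$. Since $\varphi$ maps each cell $I$ onto $2I$, the value and derivative of $\Phi^*$ at $q$ depend only on the height in the cell containing $q/2$.

**Theorem 4.4.** *Consider circuits that differ only in the heights of their tables and have $N$ gates after completion. Let $m=d+2N$ and $n=m(m+1)/2$, and fix any multipliers. To each circuit one can assign an $m\times n$ Q-instance so that:*

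- *the supplies, the destination costs, $L$ and $\varepsilon$ are common to all the instances, and $\kappa=\Theta(B^2)$;*
- *each evaluation can be answered by reading at most one height;*
- *if the circuit traces $\Pi$, every $\varepsilon$-equalized solution reveals the end of $\Pi$ to within $30d$.*

*Proof.* Apply Lemmas 4.2 and 4.3 with $L$ a large constant and $\varepsilon$ a small constant times $1/B$. All parameters are chosen from bounds common to the circuits. The heights enter only through the functions $\Phi_h$ and $\Phi_h^*$ of the tables, and each of these occurs in its own cost $c_{ii}$. □

In both applications, consecutive admissible values of $B$ have bounded ratio. Changing units and decreasing $\varepsilon$ therefore extends the lower bounds to all $L,A,\varepsilon$ with $\kappa$ large.

## 5. An example for deterministic methods

A *chain* is an increasing sequence of integers whose consecutive differences belong to $\{1,2,4,\dots\}$. Suppose that a chain in $\{0,\dots,T\}$, starting at $0$ and having at least one step, is hidden. A query at $i$ returns the predecessor and the successor of $i$ in the chain, where they exist.

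**Lemma 5.1.** *A deterministic method needs $\Omega(T/\log T)$ queries to find the end of the chain.*

*Proof.* Let $Z$ be the set of points queried so far. Call an integer $p\ge0$ *safe* if $p\notin Z$ and

$$\sum_{z\in Z,\ z>p}\frac1{z-p}<\frac12 .$$

Summing over $p$ shows that at most $|Z|(3+2\ln T)$ points are unsafe. An unsafe point remains unsafe as $Z$ grows.

From a safe $p$, chains avoiding $Z$ reach at least half of the integers in $[p,p+2^h)$, for every $h$. Indeed, choose $t$ uniformly from $\{0,\dots,2^h-1\}$ and go to $p+t$ by adding the binary digits of $t$, lowest first. If $2^{l-1}\le z-p<2^l\le2^h$, this chain visits $z$ exactly when $t\equiv z-p\pmod{2^l}$. That has probability $2^{-l}<1/(z-p)$, and the union bound proves the claim.

An adversary maintains a chain with a safe end $p$, initially $p=0$. We may assume that the first query is $0$ and the last query is the output. When a new query makes $p$ unsafe, the adversary extends the chain before answering. The extension avoids the old set $Z$ and ends at the smallest reachable $p'>p$ that is safe for the new set. All earlier answers remain correct.

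Every reachable point of $[p,p')$ is now unsafe, and by the claim there are at least $(p'-p)/4$ such points. These intervals are disjoint for different extensions. So the end never exceeds $4|Z|(3+2\ln T)$. As long as this number is at most $T$, the chain is admissible and its end is not in $Z$. □

**Theorem 5.2.** *Let $m=36$ and $n=666$, and fix any multipliers in $(0,1]$. Every deterministic method that finds an $\varepsilon$-equalized solution of each Q-instance needs $\Omega(\sqrt\kappa/\log^2\kappa)$ evaluations in the worst case, as $\kappa\to\infty$. This holds even if the destination costs are given explicitly.*

*Proof.* Let $d=2$, $K=\lfloor\log_2T\rfloor+1$, $W=3200K$ and $B=(T+1)W$. Build $\Pi$ by replacing each step $i\to i'$ of the chain with the two segments

$$(iW,iW)\to(i'W,iW)\to(i'W,i'W).$$

We use the following gate functions.

- The triangle wave $\tau$ has period $W$ and satisfies $\tau(t)=t$ for $|t|\le W/4$.
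- The function $\ell$ equals $200h+t-2^{h-1}W$ when $|t-2^{h-1}W|\le100$, for $h=1,\dots,K$. It is continuous, and locally constant elsewhere. Thus it is nondecreasing and at least $100$.
- The tables $g^+$ and $g^-$ have period $W$. A step $i\to i'$ of length $2^{h-1}$ gives height $200h$ to the centre $iW$ of $g^+$ and to the centre $i'W$ of $g^-$. All other heights are zero.

Write $D=\xi_1-\xi_2$ and $\tau_j=\tau(\xi_j)$. There are two classes of six leaves each:

$$\begin{aligned}
&20\pm\tau_2-2\vartheta,&&\vartheta\in\{0,\ -D-2\tau_2,\ \ell(D)-g^+(\xi_2)+2\tau_2\},\\
&20\pm\tau_1-2\vartheta,&&\vartheta\in\{0,\ -D+2\tau_1,\ \ell(D)-g^-(\xi_1)-2\tau_1\}.
\end{aligned}$$

We check (a) and (b) for the first class and the horizontal segments. If all leaves of this class exceed $-1$, then $|\tau_2|<21$ and $g^+(\xi_2)>0$. Hence $|\xi_2-iW|<21$ for some step $i\to i'$. The same inequality holds if the horizontal segment $S$ of that step has $P_S(\xi)>-1$.

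In this strip $\tau_2=\xi_2-iW$, and both $\tau$ and $g^+$ are affine within distance $1$ of $\xi_2$. The pieces of $S$ are the six leaves with $\ell(D)-g^+(\xi_2)$ replaced by $D'=D-(i'-i)W$. There are three cases.

- If $|D'|<99$, the two expressions agree, and $\ell$ is affine within distance $1$ of $D$.
- If $D'\ge99$, both expressions are at least $99$. Then the class minimum and $P_S$ are both below $-1$.
- If $D'\le-99$, both expressions are at most $-99$. The affected leaves and pieces exceed $20$, so they change neither minimum.

This proves (a) and (b) for the first class. The same argument applies to the second class and the vertical segments, in the strip $|\xi_1-i'W|<21$. So the circuit traces $\Pi$.

The circuit has five gates. Completion adds ten for the minima, one for the maximum and the last gate. Thus $N=17$, which gives $m=36$ and $n=666$.

One query to the chain determines any given height, and an equalized solution determines the end of the chain. By Theorem 4.4 and Lemma 5.1, $\Omega(T/\log T)$ evaluations are needed, while $\sqrt\kappa=\Theta(T\log T)$. □

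## 6. Examples for randomized methods

A randomized method can find points of a long chain by sampling. To prevent this, we split the record of each vertex among several tables.

Fix an integer $b\ge3$ and put $d=3b+1$. Let $\beta$ be a large integer and $T=\beta^b$. We draw points $v^0=0,v^1,\dots,v^T$ in $\mathbb Z^d$, treating the coordinates independently. In each coordinate, all $T$ increments start with the value $b+1$. For each $h=0,\dots,b-1$, divide the increments into consecutive blocks of length $\beta^h$. For each block, independently choose $u$ uniformly from $\{0,\dots,\beta^h\}$ and add $1$ to the first $u$ increments of the block. The final increments lie in $\{b+1,\dots,2b+1\}$.

There are $d$ *tapes*, each with addresses $0,\dots,(2b+1)T$. Each address carries a label in $\mathbb Z_\beta^{bd+1}$. A vector $v$ of addresses, one per tape, is *valid* if its $d$ labels sum to zero. The labels are drawn uniformly subject to the validity of $v^0,\dots,v^T$. A query reads one label.

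Any other vector is valid with probability $\beta^{-bd-1}$, and there are $O(\beta^{bd})$ vectors. So with probability $1-o(1)$ as $\beta\to\infty$, only the $v^t$ are valid.

**Lemma 6.1.** *There is $c_b>0$ such that a method making at most $c_b\beta^{b-2}$ queries finds $v^T$ with probability $o(1)$.*

*Proof.* Fix the random choices of the method. At the cost of $2d$ further queries, assume that it first queries the addresses of $v^0$ and finally those of its output. Assume also that it never repeats a query and makes at most $T$ queries.

The answers can be generated as follows. Give all addresses independent uniform provisional labels. Answer with the provisional label, unless the query is the last unread address of some $v^t$. In that case give the label that makes $v^t$ valid, and say that $t$ is *completed*. This produces the correct distribution, because the $v^t$ share no addresses and any $d-1$ labels of one of them are independent and uniform.

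Consider also the run in which this correction is made only for $v^0,\dots,v^s$. Let $Z_j(s,q)$ be the set of addresses on tape $j$ among its first $q$ queries. For $s<t$ put

$$I_j(s,t)=\big(v^s_j,\ v^s_j+(2b+1)(t-s)\big].$$

Call $(s,t,q)$ *bad* if, for every $j$,

$$v_j^t\in Z_j(s,q)\qquad\text{and}\qquad|Z_j(s,q)\cap I_j(s,t)|\le(t-s)/\beta^2 .$$

The increments $s+1,\dots,t$ contain a whole block of length at least $(t-s)/(2\beta)$. Condition on the provisional labels and on all variables $u$ except the $d$ variables of this block. This fixes the sets $Z_j(s,q)$ and $I_j(s,t)$. The coordinates $v^t_j\in I_j(s,t)$ remain independent, and each is uniform on more than $(t-s)/(2\beta)$ values. So the triple is bad with probability at most $(2/\beta)^d$. The probability that any triple is bad is at most $T^3(2/\beta)^d=2^d/\beta=o(1)$.

Suppose that no triple is bad and that the method succeeds. The largest completed index then rises from $0$ to $T$. When it jumps from $s$ to $t$ at query $q$, the first $q$ queries of the true run are exactly the sets $Z_j(s,q)$. Since $(s,t,q)$ is not bad, on some tape $j$ a fraction greater than $1/((2b+1)\beta^2)$ of $I_j(s,t)$ has been queried. Assign the jump to that tape.

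Some tape $j$ receives jumps of total length at least $T/d$. Their intervals $I_j(s,t)$ contain the disjoint intervals $(v_j^s,v_j^t]$, so they cover at least $T/d$ addresses. A minimal subfamily with the same union covers each address at most twice. Hence at least $T/(2d(2b+1)\beta^2)$ queries were made, which is impossible for small $c_b$ and large $\beta$. □

**Theorem 6.2.** *For every $\gamma>0$ there are $m$ and $n$ such that the following holds for any fixed multipliers in $(0,1]$. Every randomized method that finds an $\varepsilon$-equalized solution of each $m\times n$ Q-instance with probability at least $1/2$ needs $\Omega(\kappa^{1/2-\gamma})$ evaluations in the worst case, as $\kappa\to\infty$. This holds even if the destination costs are given explicitly.*

*Proof.* Put $W=\beta$, $B=((2b+1)T+1)W$ and $D=16(2b+3)$. Let $\Pi$ have the vertices $Wv^0,\dots,Wv^T$.

For each tape $j$ and residue $u$ modulo $D$, take as centres the points $iW$, where $i$ is an address with $i\equiv u$. Introduce the following gates with input $\xi_j$:

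- a *presence* gate, equal to $\max\{-1,\ (2b+2)W-\operatorname{dist}(\xi_j,\text{centres})\}$;
- a *position* gate, which is the triangle wave of period $DW$ equal to $\xi_j-iW$ within $DW/4$ of each centre $iW$;
- one table of period $DW$ for each component of the labels, whose height at $iW$ is that component of the label of $i$, taken in $\{0,\dots,\beta-1\}$.

There is one class for each residue vector $u\in\mathbb Z_D^d$ and each increment $\Delta\in\{b+1,\dots,2b+1\}^d$. It has three kinds of leaves.

1. The presence gates of the residues $u_j$ and $u_j+\Delta_j$, for all $j$.
2. The $3d$ pieces of the segment $[0,W\Delta]$, evaluated at the vector of position gates of $u$.
3. The functions $21-22\operatorname{dist}(s,\beta\mathbb Z)$, each using one further gate. Here $s$ is the sum over the tapes of the tables of one label component, for the residues $u$ or for the residues $u+\Delta$.

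The number of gates and leaves depends only on $b$. We claim that the circuit traces $\Pi$ whenever only the $v^t$ are valid.

Suppose that all leaves of a class exceed $-1$. The leaves of the first kind identify address vectors $v\equiv u$ and $v'\equiv u+\Delta$ such that $Wv$ and $Wv'$ are within $(2b+2)W+1$ of $\xi$. The size of $D$ forces $v'=v+\Delta$. The position gates return $\xi-Wv$ and are affine within distance $1$ of their inputs. The tables return the labels of $v$ and $v'$.

The leaves of the third kind now force $v$ and $v'$ to be valid, and they all equal $21$. Two increments add up to more than $2b+1$, so $v$ and $v'$ are consecutive among the $v^t$. Thus the leaves of the second kind are the pieces of a segment $S$ of $\Pi$. As $\xi$ is within $30d$ of $S$, the leaves of the first kind are at least $W-30d>20$. This proves (b).

Conversely, if $P_S(\xi)>-1$, then $\xi$ is within $30d$ of $S$. The class determined by $S$ has the leaf values just described, which proves (a).

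One label query determines any given height, and for $W>60d$ an equalized solution determines $v^T$. By Theorem 4.4, a method as in the statement finds $v^T$ with probability at least $1/2-o(1)$. By Lemma 6.1 it needs $\Omega(\beta^{b-2})$ evaluations. Since $\kappa=\Theta(\beta^{2b+2})$, this is

$$\Omega\big(\kappa^{\,1/2-3/(2b+2)}\big).$$

It remains to choose $b$ with $3/(2b+2)\le\gamma$. □

## 7. Conclusion

For costs with Lipschitz derivatives, $1/2$ is the smallest $\alpha$ for which $C(m,n)\,\kappa^{\alpha}$ evaluations suffice to meet the stopping criterion of [2] on all networks. This is true for both deterministic and randomized methods, and it remains true for Q-instances alone. In particular, no extension of the Equalization Method to quasi-convex cost functions can have the logarithmic dependence on accuracy that is attainable for convex costs.

The results have limits. Algorithm 1 is economical only in evaluations, since Step 3 is a nonconvex piecewise linear program. We do not claim that its factor $(mn)^{3/2}$ is optimal. The lower bounds concern quasi-convexity of the individual costs, and say nothing about the case where the whole objective is quasi-convex.

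Three questions remain: whether the factor $\log^2\kappa$ in Theorem 5.2 can be removed, whether a single network forces the exponent $1/2$ for randomized methods, and how small a network with deterministic exponent $1/2$ can be.
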